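\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\hy}{\widehat{y}_0}
\newcommand{\hz}{\widehat{z}_0}

\begin{document}

\title[A short proof for asymptotic condition numbers]
{Asymptotic condition numbers of linear ODEs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maset determined the long-time behavior of three relative condition numbers of
the problem $y_0\mapsto\e^{tA}y_0$, for an arbitrary complex matrix and an
arbitrary norm. He showed that the passage to long times commutes with the worst
case over the direction of perturbation, but in general not with the worst case
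over the initial value. We give a short proof of these results, with the same
finite-time error bounds. All the oscillations are carried by one bounded group
of matrices, which returns arbitrarily close to the identity. Boundedness gives
the asymptotic forms. The returns reduce both worst-case questions to time zero,
where the answers are immediate.
\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\C^{n\times n}$ and consider the Ordinary Differential Equation (ODE)
\[
y'(t)=Ay(t),\qquad y(0)=y_0\neq0 .
\]
We ask by what factor a \emph{relative} error in $y_0$ is magnified in $y(t)$
when $t$ is large. This is the question of the long-time relative conditioning
of
\begin{equation}\label{problem}
y_0\mapsto\e^{tA}y_0 .
\end{equation}

The sensitivity of $\e^{tA}$ to perturbations of $A$ is a classical subject
(see, e.g., \cite{VanLoan}). For problem (\ref{problem}), Maset treated normal
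matrices in \cite{Maset2018} and general matrices in \cite{Maset2025}. The main
result of the latter paper is spread over its Theorems 7, 9, 11, 13, 14 and 18.
We prove all six, with no additional hypothesis.

Two points carry the difficulty in \cite{Maset2025}. The first is that the
leading term of $\e^{tA}u$ is an oscillating sum, which must be kept away from
zero. This is done there by computing in a Jordan basis, proving the linear
independence of a family of vectors and of a family of matrices, and applying a
compactness lemma. The second is that the worst perturbation and the worst
initial value change with $t$. This is handled by extracting limits from
sequences of extremal vectors and estimating the effect of passing to the limit.
Here both points are settled by the factorization (\ref{factor}) and the
elementary Lemma \ref{key}. The extremal vectors are chosen once, independently
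of $t$, and no normal form or linear independence argument is needed. A Jordan
basis appears only in the last theorem, whose statement mentions one.

The ingredients are classical. The group $R(t)$ used below is the \emph{elliptic
part} of $\e^{tA}$. Farb and Mosher \cite[Propositions 3.1 and 3.2]{FarbMosher}
split it off by means of the real Jordan form, and use its boundedness to bound
the growth of vectors up to constant factors; see also
\cite[Proposition 1]{CMN} for the growth of matrix powers. The same splitting
underlies the study of recurrence on flag manifolds in \cite{FPS}. That $R(t)$
returns close to the identity is a form of Dirichlet's theorem on simultaneous
approximation. Finally, the case $l=0$ of our lower bound for $Q_{jl}(t)u$ is
obtained from a group identity in the last remark of
\cite[Appendix C]{Maset2025}. Our contribution is to apply one group to all the
terms of $\e^{tA}$ at once, and to use its returns for the worst-case theorems,
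where bounds up to constant factors do not suffice.

\subsection{The three condition numbers}

Fix any norm on $\C^n$, and give linear maps the induced norm. Put
$\hy=y_0/\|y_0\|$. If $y_0$ is perturbed along the unit vector $\hz$, its
relative error is multiplied at time $t$ by
\[
K(t,y_0,\hz)=\frac{\|\e^{tA}\hz\|}{\|\e^{tA}\hy\|}.
\]
Maximizing first over $\hz$ and then over $y_0$ gives
\[
K(t,y_0)=\frac{\|\e^{tA}\|}{\|\e^{tA}\hy\|}
\qquad\text{and}\qquad
K(t)=\|\e^{tA}\|\,\|\e^{-tA}\| .
\]
These are the \emph{directional pointwise}, \emph{pointwise} and \emph{global}
condition numbers of \cite{Maset2025}, whose notation we largely keep.

\subsection{Outline}

Section \ref{forms} contains the lemma and the asymptotic forms of $\e^{tA}$ and
$\e^{tA}u$. Section \ref{pointwise} treats $K(t,y_0,\hz)$ and $K(t,y_0)$, and
Section \ref{global} treats $K(t)$. Section \ref{generic} specializes to generic
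data, and Section \ref{conclusion} concludes.

\section{Asymptotic forms}\label{forms}

\subsection{The symbols $\approx$ and $\sim$}

For scalars, vectors or matrices $f$ and $g\neq0$, we write $f\approx g$
\emph{with precision} $\epsilon$ if $\|f-g\|\le\epsilon\|g\|$. For functions of
$t$, we write $f\sim g$ if this holds for large $t$ with a precision that tends
to zero as $t\to+\infty$. Condition numbers are considered for $t>0$.

If $f_k\approx g_k$ with precision $\epsilon_k$ for $k=1,2$, then
$\|f_k\|=(1+a_k)\|g_k\|$ with $|a_k|\le\epsilon_k$. Hence
\begin{align}
\frac{\|f_1\|}{\|f_2\|}&\approx\frac{\|g_1\|}{\|g_2\|}
&&\text{with precision }\frac{\epsilon_1+\epsilon_2}{1-\epsilon_2},
\text{ if }\epsilon_2<1,\label{quot}\\
\|f_1\|\,\|f_2\|&\approx\|g_1\|\,\|g_2\|
&&\text{with precision }\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2 .\label{prod}
\end{align}

\subsection{The spectrum and the exponential}

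Let $\prod_{i=1}^p(z-\lambda_i)^{m_i}$ be the minimal polynomial of $A$, with
distinct $\lambda_i$, and let $\omega_i=\operatorname{Im}\lambda_i$. We use the
primary decomposition theorem \cite[Section 6.8]{HK}: $\C^n$ is the direct sum
of the spaces $\ker(A-\lambda_iI)^{m_i}$, the associated projections $P_i$
commute with $A$, and
\[
P_{il}:=(A-\lambda_iI)^lP_i
\]
vanishes exactly when $l\ge m_i$. In particular, $\sum_iP_i=I$, $P_i^2=P_i$ and
$P_iP_k=0$ for $i\ne k$.

Let $r_1>\dots>r_q$ be the distinct real parts of the eigenvalues, let
$\Lambda_j$ be the set of eigenvalues with real part $r_j$, and let
$L_j=\max_{\lambda_i\in\Lambda_j}m_i-1$. By a \emph{pair} we mean $(j,l)$ with
$1\le j\le q$ and $0\le l\le L_j$. For each pair, put
\[
\phi_{jl}(t)=\e^{r_jt}\frac{t^l}{l!},\qquad
Q_{jl}(t)=\sum_{\lambda_i\in\Lambda_j}\e^{\iu\omega_it}P_{il},\qquad
B_{jl}=Q_{jl}(0).
\]
Summing $\e^{tA}P_i=\e^{\lambda_it}\sum_{l<m_i}\frac{t^l}{l!}P_{il}$ over $i$
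gives
\begin{equation}\label{expansion}
\e^{tA}=\sum_{(j,l)}\phi_{jl}(t)\,Q_{jl}(t).
\end{equation}
We order the pairs by growth: $(j,l)\prec(j',l')$ if $j>j'$, or if $j=j'$ and
$l<l'$. In this case $\phi_{jl}(t)/\phi_{j'l'}(t)\to0$ as $t\to+\infty$. The
highest pair is $(1,L_1)$ and the lowest is $(q,0)$.

\subsection{The group $R(t)$}

Define
\[
R(t)=\sum_{i=1}^p\e^{\iu\omega_it}P_i,\qquad M=\sum_{i=1}^p\|P_i\| .
\]
Multiplying out, we find $R(0)=I$, $R(s)R(t)=R(s+t)$ and, for every pair,
\begin{equation}\label{factor}
Q_{jl}(t)=R(t)B_{jl}.
\end{equation}

\begin{lemma}\label{key}
Let $X$ be a vector of $\C^n$, or a linear map from a subspace of $\C^n$ into
$\C^n$.
\begin{itemize}
\item[1)] For all real $t$, we have $M^{-1}\|X\|\le\|R(t)X\|\le M\|X\|$.
\item[2)] There are times $t_m\to+\infty$, depending only on $A$, such that
$R(\pm t_m)\to I$. In particular, $\|R(\pm t_m)X\|\to\|X\|$.
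\end{itemize}
\end{lemma}

\begin{proof}
Point 1) follows from $\|R(\pm t)\|\le M$ and $X=R(-t)R(t)X$. For 2), the
bounded sequence $R(1),R(2),\dots$ has a convergent subsequence $R(k_m)$. Put
$t_m=k_{2m}-k_m\ge m$. By 1),
\[
\|R(\pm t_m)-I\|\le M\,\|R(k_{2m})-R(k_m)\|\to0 .\qedhere
\]
\end{proof}

The sequence $\{t_m\}$ is fixed from now on.

\subsection{The leading terms of $\e^{tA}$ and $\e^{tA}u$}

Let $X$ be a non-zero vector $u$ or the identity matrix $I$. The \emph{dominant
pair} of $X$ is the highest pair $(j,l)$ with $B_{jl}X\neq0$. It exists because
$\sum_jB_{j0}=I$. Since $P_iB_{jl}=P_{il}$ for $\lambda_i\in\Lambda_j$,
\begin{equation}\label{nonzero}
B_{jl}X\ne0\iff P_{il}X\neq0\text{ for some }\lambda_i\in\Lambda_j .
\end{equation}
Thus the dominant pair of $I$ is $(1,L_1)$. For a vector $u$, it consists of the
least $j$ such that $P_iu\neq0$ for some $\lambda_i\in\Lambda_j$, and the
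greatest $l$ such that $P_{il}u\ne0$ for some $\lambda_i$ in that set
$\Lambda_j$. These are the indices of dominance $j(u)$ and $L(u)$ of
\cite{Maset2025}.

\begin{proposition}\label{lead}
Let $(J,L)$ be the dominant pair of $X$. Then
$\e^{tA}X\approx\phi_{JL}(t)\,Q_{JL}(t)X$ with precision
\[
\epsilon(t,X):=\sum_{(j,l)\prec(J,L)}
\frac{\phi_{jl}(t)}{\phi_{JL}(t)}\,
\frac{\|Q_{jl}(t)X\|}{\|Q_{JL}(t)X\|},
\]
and $\epsilon(t,X)\to0$ as $t\to+\infty$.
\end{proposition}

\begin{proof}
Apply (\ref{expansion}) to $X$. By (\ref{factor}), the terms above $(J,L)$
vanish, so the triangle inequality gives the stated precision. By
(\ref{factor}) and Lemma \ref{key}, $Q_{JL}(t)X\ne0$ and
\[
\epsilon(t,X)\le M^2\sum_{(j,l)\prec(J,L)}
\frac{\phi_{jl}(t)}{\phi_{JL}(t)}\,\frac{\|B_{jl}X\|}{\|B_{JL}X\|}\to0 .
\qedhere
\]
\end{proof}

The precisions $\epsilon(t):=\epsilon(t,I)$ and $\epsilon(t,u)$ are exactly
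those of \cite[Propositions 2 and 4]{Maset2025}.

\section{The long-time behavior of $K(t,y_0,\hz)$ and $K(t,y_0)$}
\label{pointwise}

Let $(j^*,L^*)$ and $(j^{**},L^{**})$ be the dominant pairs of $y_0$ and $\hz$,
respectively.

\subsection{The asymptotic forms $K_\infty(t,y_0,\hz)$ and $K_\infty(t,y_0)$}

Define
\begin{align*}
K_\infty(t,y_0,\hz)&=\frac{\phi_{j^{**}L^{**}}(t)}{\phi_{j^*L^*}(t)}\,
\frac{\|Q_{j^{**}L^{**}}(t)\hz\|}{\|Q_{j^*L^*}(t)\hy\|},\\
K_\infty(t,y_0)&=\frac{\phi_{1L_1}(t)}{\phi_{j^*L^*}(t)}\,
\frac{\|Q_{1L_1}(t)\|}{\|Q_{j^*L^*}(t)\hy\|}.
\end{align*}

\begin{theorem}[{\cite[Theorems 7 and 9]{Maset2025}}]\label{thmpoint}
Whenever $\epsilon(t,\hy)<1$, we have
\begin{align*}
K(t,y_0,\hz)&\approx K_\infty(t,y_0,\hz)
&&\text{with precision }
\frac{\epsilon(t,\hz)+\epsilon(t,\hy)}{1-\epsilon(t,\hy)},\\
K(t,y_0)&\approx K_\infty(t,y_0)
&&\text{with precision }
\frac{\epsilon(t)+\epsilon(t,\hy)}{1-\epsilon(t,\hy)}.
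\end{align*}
Moreover, $K(t,y_0,\hz)\sim K_\infty(t,y_0,\hz)$ and
$K(t,y_0)\sim K_\infty(t,y_0)$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{lead} to $X=\hz$, $X=I$ and $X=\hy$, and use
(\ref{quot}).
\end{proof}

\begin{remark}\label{growth}
By (\ref{factor}) and Lemma \ref{key}, the quotient of norms in each definition
stays within a factor $M^2$ of its positive value at $t=0$. So the quotient of
the functions $\phi$ alone decides whether the condition number decays, stays
between two positive constants, or diverges, and at what rate.
\end{remark}

\subsection{Which direction is asymptotically worst?}

The next theorem says that the worst case over $\hz$ commutes with the passage
to long times. By (\ref{factor}), the ratio to be examined is
\begin{equation}\label{ratio1}
\frac{K_\infty(t,y_0,\hz)}{K_\infty(t,y_0)}
=\frac{\phi_{j^{**}L^{**}}(t)}{\phi_{1L_1}(t)}\cdot
\frac{\|R(t)B_{j^{**}L^{**}}\hz\|}{\|R(t)B_{1L_1}\|}.
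\end{equation}

\begin{theorem}[{\cite[Theorem 11]{Maset2025}}]\label{thmdir}
We have
\[
\max_{\|\hz\|=1}\ \limsup_{t\to+\infty}
\frac{K_\infty(t,y_0,\hz)}{K_\infty(t,y_0)}=1 .
\]
More precisely:
\begin{itemize}
\item[a)] If $(j^{**},L^{**})\neq(1,L_1)$, the ratio (\ref{ratio1}) tends to $0$
as $t\to+\infty$.
\item[b)] If $(j^{**},L^{**})=(1,L_1)$, it is at most $1$ for all $t$.
\item[c)] Let $\hz$ be any unit vector with $\|B_{1L_1}\hz\|=\|B_{1L_1}\|$. Then
$(j^{**},L^{**})=(1,L_1)$ and, for every $y_0$, the ratio tends to $1$ along
$\{t_m\}$.
\end{itemize}
\end{theorem}

\begin{proof}
In a), the first factor in (\ref{ratio1}) tends to $0$, and the second is
bounded by Lemma \ref{key}. In b), the first factor is $1$, and the second is at
most $1$ by the definition of the induced norm. In c), such a vector exists, and
$B_{1L_1}\hz\ne0$, so its dominant pair is $(1,L_1)$. By Lemma \ref{key}, the
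ratio tends to $\|B_{1L_1}\hz\|/\|B_{1L_1}\|=1$ along $\{t_m\}$. The formula for
the maximum follows from a), b) and c).
\end{proof}

\section{The long-time behavior of $K(t)$}\label{global}

\subsection{The asymptotic form $K_\infty^+(t)$}

Define
\[
K^+_\infty(t)=\frac{\e^{(r_1-r_q)t}\,t^{L_1+L_q}}{L_1!\,L_q!}\,
\|Q_{1L_1}(t)\|\,\|Q_{qL_q}(-t)\|,
\]
and let $\epsilon^-(t)$ be the precision $\epsilon(t)$ formed for the matrix
$-A$.

\begin{theorem}[{\cite[Theorem 13]{Maset2025}}]\label{thmglobal}
We have $K(t)\approx K^+_\infty(t)$ with precision
$\epsilon(t)+\epsilon^-(t)+\epsilon(t)\epsilon^-(t)$. Moreover,
$K(t)\sim K_\infty^+(t)$.
\end{theorem}

\begin{proof}
Passing from $A$ to $-A$ replaces $\lambda_i$ by $-\lambda_i$, keeps $P_i$, and
replaces $P_{il}$ by $(-1)^lP_{il}$. The rightmost eigenvalues of $-A$ form the
set $-\Lambda_q$. So Proposition \ref{lead} gives
\[
\e^{-tA}\approx\e^{-r_qt}\frac{(-t)^{L_q}}{L_q!}\,Q_{qL_q}(-t)
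\]
with precision $\epsilon^-(t)\to0$. Combine this with Proposition \ref{lead} for
$\e^{tA}$ by means of (\ref{prod}).
\end{proof}

\subsection{Which initial value is asymptotically worst?}

Let $U$ be the sum of the eigenspaces of the eigenvalues in $\Lambda_q$. A
vector $u$ lies in $U$ exactly when $P_iu=0$ for $\lambda_i\notin\Lambda_q$ and
$P_{i1}u=0$ for $\lambda_i\in\Lambda_q$. By (\ref{nonzero}), the non-zero
vectors of $U$ are therefore those whose dominant pair is the lowest one,
$(q,0)$. The matrix $R(t)$ maps $U$ into itself and $B_{q0}$ is the identity on
$U$. Put
\[
\rho(t)=\|Q_{q0}(-t)|_U\|=\|R(-t)|_U\| .
\]
Lemma \ref{key}, applied to the inclusion of $U$ in $\C^n$, gives
$M^{-1}\le\rho(t)\le M$ and $\rho(t_m)\to1$. Define
\[
K_\infty(t)=\frac{\e^{(r_1-r_q)t}\,t^{L_1}}{L_1!}\,\|Q_{1L_1}(t)\|\,\rho(t).
\]
The next theorem identifies $K_\infty(t)$ as the worst $K_\infty(t,y_0)$. This
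time the ratio is
\begin{equation}\label{ratio2}
\frac{K_\infty(t,y_0)}{K_\infty(t)}
=\frac{\phi_{q0}(t)}{\phi_{j^*L^*}(t)}\cdot
\frac{1}{\rho(t)\,\|R(t)B_{j^*L^*}\hy\|}.
\end{equation}

\begin{theorem}[{\cite[Theorem 14]{Maset2025}}]\label{thminit}
We have
\[
\max_{y_0\neq0}\ \limsup_{t\to+\infty}\frac{K_\infty(t,y_0)}{K_\infty(t)}=1 .
\]
More precisely:
\begin{itemize}
\item[a)] If $y_0\notin U$, the ratio (\ref{ratio2}) tends to $0$ as
$t\to+\infty$.
\item[b)] If $y_0\in U$, it is at most $1$ for all $t$.
\item[c)] For every non-zero $y_0\in U$, it tends to $1$ along $\{t_m\}$.
\item[d)] For every non-zero $y_0\in U$ and every $\hz$ as in point c) of
Theorem \ref{thmdir}, we have $K_\infty(t_m,y_0,\hz)/K_\infty(t_m)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
In a), the first factor in (\ref{ratio2}) tends to $0$, and the second is
bounded by Lemma \ref{key}. For $y_0\in U$, the ratio is the reciprocal of
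$\rho(t)\|R(t)\hy\|$. Since $R(t)\hy\in U$,
\[
\rho(t)\|R(t)\hy\|\ge\|R(-t)R(t)\hy\|=1,
\]
which is b). By Lemma \ref{key}, $\rho(t_m)\|R(t_m)\hy\|\to1$, which is c).
Multiplying the limits in c) and in point c) of Theorem \ref{thmdir} gives d).
The formula for the maximum follows from a), b) and c).
\end{proof}

Points c) and d) are slightly stronger than in \cite{Maset2025}, where they are
stated for some $y_0\in U$, and d) requires a further subsequence.

\begin{remark}
The following two complements are not needed above.
\begin{itemize}
\item[1.] If $\Lambda_1$ is a single eigenvalue, $R(t)$ acts on the range of
$B_{1L_1}$ as a scalar of modulus one. The ratio in point c) of Theorem
\ref{thmdir} then equals $1$ for all $t$. Likewise, if $\Lambda_q$ is a single
eigenvalue, the ratio in point c) of Theorem \ref{thminit} equals $1$ for all
$t$.
\item[2.] The limit $1$ is also reached along a subsequence of any prescribed
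times $s_m\to+\infty$. Pass to a subsequence along which every
$\e^{\iu\omega_is_m}$ converges, so that $R(\pm s_m)\to S^{\pm1}$ for some $S$.
Take $\hz$ attaining the norm of $SB_{1L_1}$, and $y_0=S^{-1}x$ with $x\in U$
attaining the norm of $S^{-1}|_U$. Then (\ref{ratio1}) and (\ref{ratio2}) both
tend to $1$ along this subsequence.
\end{itemize}
\end{remark}

\subsection{How far is $K_\infty(t)$ from $K_\infty^+(t)$?}

By Lemma \ref{key}, $K_\infty(t)$ has exact order $\e^{(r_1-r_q)t}t^{L_1}$ and
$K^+_\infty(t)$ has exact order $\e^{(r_1-r_q)t}t^{L_1+L_q}$. So
$K_\infty(t)/K_\infty^+(t)\to0$ if $L_q>0$.

If $L_q=0$, then $B_{q0}$ is a projection onto $U$, whence
$\rho(t)\le\|R(-t)B_{q0}\|\le\rho(t)\|B_{q0}\|$. Therefore
\[
\frac1{\|B_{q0}\|}\le\frac{K_\infty(t)}{K_\infty^+(t)}
=\frac{\rho(t)}{\|R(-t)B_{q0}\|}\le1,
\]
and the lower bound is the limit along $\{t_m\}$.

Thus $K_\infty(t)\sim K_\infty^+(t)$ if and only if $L_q=0$ and $\|B_{q0}\|=1$.
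In all other cases, the worst case over $y_0$ does not commute with the passage
to long times.

\section{The generic case}\label{generic}

In the terminology of \cite{Maset2025}, a vector $u$ satisfies the
\emph{Rightmost Last Generalized Eigenvector} (RLGE) \emph{condition} if its
dominant pair is $(1,L_1)$. This means $B_{1L_1}u\neq0$, so the condition fails
only on a proper subspace. Write $Q_1(t)=Q_{1L_1}(t)$.

For the last part of the next theorem, take any Jordan basis $v^{(i,k,s)}$. Here
$k$ labels the chains of $\lambda_i$ and $s\ge1$ is the position in the chain,
so that $(A-\lambda_iI)v^{(i,k,s)}=v^{(i,k,s-1)}$, with $v^{(i,k,0)}=0$. Let
$w^{(i,k,s)}$ be the dual basis of row vectors.

\begin{theorem}[{\cite[Theorem 18]{Maset2025}}]
If $y_0$ and $\hz$ satisfy the RLGE condition, then
\[
K_\infty(t,y_0,\hz)=\frac{\|Q_1(t)\hz\|}{\|Q_1(t)\hy\|},\qquad
K_\infty(t,y_0)=\frac{\|Q_1(t)\|}{\|Q_1(t)\hy\|},
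\]
and both functions stay between two positive constants. Moreover,
\[
Q_1(t)=\sum_{\substack{\lambda_i\in\Lambda_1\\ m_i=L_1+1}}
\e^{\iu\omega_it}P_{iL_1}
=\sum_{(i,k)}\e^{\iu\omega_it}\,v^{(i,k,1)}w^{(i,k,L_1+1)},
\]
where $(i,k)$ runs over the chains of length $L_1+1$ with
$\lambda_i\in\Lambda_1$. Hence the coefficient of $v^{(i,k,1)}$ in $Q_1(t)u$ is
$\e^{\iu\omega_it}$ times the coordinate of $u$ along $v^{(i,k,L_1+1)}$.
\end{theorem}

\begin{proof}
The functions $\phi$ cancel in the definitions of $K_\infty(t,y_0,\hz)$ and
$K_\infty(t,y_0)$, and the bounds follow from Remark \ref{growth}. The first
expression for $Q_1(t)$ is its definition with the zero terms omitted. No chain
of an eigenvalue in $\Lambda_1$ is longer than $L_1+1$. So $Q_1(t)$ sends
$v^{(i,k,L_1+1)}$ to $\e^{\iu\omega_it}v^{(i,k,1)}$ for the chains in the second
sum, and annihilates every other basis vector. This is the second expression.
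\end{proof}

\begin{remark}
If $\Lambda_1=\{\lambda_1\}$, then $Q_1(t)=\e^{\iu\omega_1t}P_{1L_1}$, and the
two condition numbers are the constants $\|P_{1L_1}\hz\|/\|P_{1L_1}\hy\|$ and
$\|P_{1L_1}\|/\|P_{1L_1}\hy\|$. If also the longest chain of $\lambda_1$ is
unique, then $P_{1L_1}=vw$ has rank one, and the constants are $|w\hz|/|w\hy|$
and $\|w\|/|w\hy|$. This recovers \cite[Corollary 19]{Maset2025}.
\end{remark}

\section{Conclusion}\label{conclusion}

The long-time conditioning of problem (\ref{problem}) follows from the identity
$Q_{jl}(t)=R(t)B_{jl}$ and two properties of the group $R(t)$.
\begin{itemize}
\item It is bounded. This excludes cancellation in the leading terms, and gives
the asymptotic forms with their finite-time precisions.
\item It returns arbitrarily close to $I$. Hence any direction attaining the
norm of the constant matrix $B_{1L_1}$ is asymptotically worst, and the
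asymptotically worst initial values are exactly the non-zero vectors of $U$.
\end{itemize}

\end{document}
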